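\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde{\mathcal O}}\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\sgn}{\operatorname{sign}}

\title{Publishing Private Policies for General Adversarial Rewards:\\
Optimal Regret in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
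A service that learns from its users often has to release the policy it has
learned. We study differentially private (DP) policy optimization in episodic
linear Markov decision processes (MDPs) with unknown transitions, when every
policy is published. Each user holds a private reward function from an arbitrary
class, and an adversary may choose it after reading the current policy. We give
an algorithm with regret $\tO(\mathrm{poly}(d,H)\sqrt{K\log N/\epsilon})$ over $K$
episodes, where $N$ is a covering number of the reward class. The bound does not
depend on the number of states and is logarithmic in the number of actions. A
matching lower bound shows that its joint dependence on $K$, $\log N$ and
$\epsilon$ is optimal. The previous guarantee in this model was $\tO(K^{3/4})$ and
required linear rewards. For binary preferences we prove a dichotomy: the regret
is $\tO(\sqrt{K/\epsilon})$ if the class has finite Littlestone dimension, and is
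linear otherwise. The main tool is a dyadic proximal method that keeps
square-root regret when the total reward of every block of $t$ episodes is
reported with an adversarial error of order $\sqrt t$.
\end{abstract}

\section{Introduction}

In personalized reinforcement learning (RL), an episode is a session with one
user. Her trajectory describes her circumstances and her reward function
describes her preferences, so both need protection. The learned policy, however,
is usually meant to leave the server: it is installed on devices or released as a
model. Later users can then inspect it, and their preferences can react to it.

He~\cite{he26} formalized this situation for linear MDPs with full-information
feedback. That algorithm computes its policies from public DP statistics, allows
an adversary to read them, and has regret $\tO(K^{3/4})$. It assumes that rewards
are linear in known features, because it protects them by perturbing their
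coefficients. For unrestricted reward tables the same approach pays polynomially
in the number of states, and~\cite{he26} asks whether this can be avoided. Reward
models used in practice, such as neural networks, lie between these two cases.

General reward classes raise two difficulties. First, there is no coefficient
vector to perturb. In general, a private summary of $t$ reward functions has
error of order $t^{-1/2}$, and an adaptive adversary can exploit this error.
Using such summaries in batches of size $B$ gives regret $K/\sqrt B+\sqrt{KB}$,
which is at least $K^{3/4}$. Second, the states at which a summary must be accurate
are private, and their distribution depends on unknown transitions. We therefore
ask:
\begin{center}
\emph{Which personal rewards allow a learner to publish its policies privately,
and at what regret?}
\end{center}
Our contributions are as follows.
\begin{enumerate}
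\item We reduce private policy optimization against an adaptive adversary to a
one-shot private estimate of an average reward function
(Theorem~\ref{thm:main}). Error of order $t^{-1/2}$ from $t$ users is enough for
$\tO(\sqrt K)$ regret, even if the estimate is biased. The reduction uses each
stored transition in at most one estimate.
\item For every reward class with covering number $N$, we obtain regret
$\tO(\sqrt{K\log N/\epsilon})$ for fixed $d$ and $H$, with no dependence on the
number of states (Theorem~\ref{thm:cover}). We prove a matching lower bound
(Theorem~\ref{thm:lower}). In particular, the question of~\cite{he26} has a
negative answer for learners that publish their policies. We make no claim about
learners that keep them secret.
\item For binary preferences, we characterize the classes that allow
state-independent sublinear regret. They are the Littlestone classes, and all of
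them allow $\tO(\sqrt{K/\epsilon})$ regret (Theorem~\ref{thm:dich}).
\end{enumerate}

\subsection{Related Work}

Without privacy, optimistic policy optimization attains $\tO(K^{3/4})$ regret in
linear MDPs with general adversarial rewards~\cite{zz23}, and $\tO(\sqrt K)$ with
linear rewards~\cite{sherman24,cr24}. From the latter works we take the ideas of
stopping at uncertain state-action pairs and restarting when coverage improves.
Private RL with stochastic rewards starts with~\cite{vietri20}. The
bounds of~\cite{luyo21,hz26} for linear and general function approximation scale
as $K^{3/5}$. Attias et al.~\cite{attias26} publish private policies for stochastic
contextual bandits using a private regression oracle.

The closest result is~\cite{he26}. For linear rewards and fixed dimensions, our
bound improves its $K^{3/4}$ to $K^{1/2}$. That algorithm is computationally
efficient and has smaller powers of $d$ and $H$; ours enumerates finite covers.
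In online classification, Li, Wang and Ye~\cite{lwy25} combine private query
release with online learning. They obtain $K^{3/4}$ regret for a proper learner by
batching, and $\sqrt K$ for an improper learner tailored to Littlestone classes.

Our dyadic schedule is that of the tree mechanism~\cite{chan11}, and similar
schedules appear in~\cite{daniely15,dagan24}. The new ingredient is the
error-tolerance argument of Lemma~\ref{lem:dyadic}. Our design matrices adapt
$\ell_1$ Lewis weights~\cite{cp15} and are related to the weighted private
regression of~\cite{zhou26}. The reward estimator combines sparse
covers~\cite{blr08}, median boosting~\cite{drv10} and Lepski's
rule~\cite{lepski90}. The lower bound is a fingerprinting
argument~\cite{buv14,dssuv15} that draws on the private selection bound
of~\cite{su17}. Public and personalized outputs were separated for multitask
learning in~\cite{ali24}.

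\section{Preliminaries}

\subsection{Linear MDPs with general adversarial rewards}

The state space $\cS$ and action space $\cA$ are finite, with $A=|\cA|\ge2$.
There are $K$ episodes of $H\ge2$ stages, all starting from a known state $x_1$.
The transitions are linear~\cite{jin20}: for a known feature map with
$\|\phi(x,a)\|_2\le1$ in $\mathbb R^d$ and unknown signed measures $\mu_h$, we have
$P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$, and
$\|\sum_x v(x)\mu_h(x)\|_2\le\sqrt d$ for all $v:\cS\to[0,1]$. We write
$(\PP_hv)(x,a)=\sum_{x'}P_h(x'\mid x,a)v(x')$.

\textbf{Rewards.} Let $\cR$ be a known set of functions $\cS\times\cA\to[0,1]$.
Let $N\ge2$ be such that some $N$ functions with values in $[0,1]$ have a convex
hull within sup-norm distance $K^{-1/2}$ of every $r\in\cR$. For mixtures of $p$
base rewards we may take $N=p$. For a class that is Lipschitz in $p$ bounded
parameters, including the linear rewards of~\cite{he26}, $\log N$ is $p$ times a
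logarithm.

\textbf{Interaction.} In episode $k$ the learner publishes a Markov policy
$\pi^{(k)}$. The adversary then selects $r^{(k)}_1,\dots,r^{(k)}_H\in\cR$ using its
own random seed and the public transcript, which includes $\pi^{(k)}$. As
in~\cite{he26}, it does not see private trajectories. The user follows
$\pi^{(k)}$, and the learner receives her trajectory and her reward functions.

\textbf{Learning objective.} For $g=(g_h)_h$, let
$V^\pi(g)=\E_\pi\sum_hg_h(x_h,a_h)$. The regret is
\[
\reg(K)=\max_\pi\sum_{k=1}^K\big(V^\pi(r^{(k)})-V^{\pi^{(k)}}(r^{(k)})\big).
\]

\subsection{Differential privacy}

We use the neighboring relation of~\cite{he26}. A user's record consists of her
state responses to all action histories and her rule for choosing rewards from
the transcript. Two inputs are neighbors if they differ in one record. Privacy
must hold for all records, whether or not they follow the MDP.

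\begin{definition}[Private publisher]
A learner is an $(\epsilon,\delta)$-private publisher if its transcript
$\mathsf{Tr}$ contains all of its policies and satisfies
$\Pr(\mathsf{Tr}(U)\in\cE)\le e^\epsilon\Pr(\mathsf{Tr}(U')\in\cE)+\delta$ for all
neighbors $U,U'$ and events $\cE$.
\end{definition}

Our guarantee holds for every fixed value of the adversary's seed and of the
seeds used to sample actions. By the billboard lemma~\cite{hsu16}, it therefore
implies joint differential privacy (JDP).

\textbf{Notation.} Fix $\epsilon\in(0,1]$ and $\delta,\gamma\in(0,1)$, and let
$\iota=C_0\log(KHdA/(\delta\gamma))$ for a large absolute constant $C_0$. The
letter $C$ denotes absolute constants, and $\tO$ hides powers of $\iota$. It hides
no dependence on $|\cS|$ or $N$.

\section{Private Policy Optimization with General Rewards}

The algorithm accesses rewards only through the following primitive.

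\begin{definition}[Sanitizer]\label{def:san}
Let $\epsilon_0=1/(4H\iota)$. A $\kappa$-sanitizer takes $t\le K$ functions in
$\cR$, with average $\bar r$, and $n\le t$ states $z_1,\dots,z_n$. It returns
$\hat r:\cS\times\cA\to[0,1]$ and is $(\epsilon_0,e^{-\iota})$-DP under a change of
any one of its $t+n$ inputs. For fixed functions and independent $z_j\sim\nu_j$,
with probability at least $1-e^{-\iota}$,
\[
\sum_{j=1}^n\E_{z\sim\nu_j}\max_a\big(\hat r(z,a)-\bar r(z,a)\big)^2\le\kappa .
\]
\end{definition}

For $n=t$, this asks for root-mean-square error $\sqrt{\kappa/t}$. We first describe
Algorithm~\ref{alg}, which has a constant privacy parameter, and obtain general
$\epsilon$ by subsampling. With $C_1$ a large absolute constant, set
\[
L=\lceil\log_2K\rceil,\quad
\beta=C_1\iota^{5/2}\sqrt{K(\kappa+H^4d+d^3)},\quad
\lambda_l=\beta\Big(1+\frac lL\Big),\quad
\theta_l=H\Big(2-\frac lL\Big).
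\]

\begin{algorithm}[ht]
\caption{Dyadic Private Policy Optimization}\label{alg}
\begin{algorithmic}[1]
\STATE Set $G_{h,p}=I/(4d)$ and $\widetilde S_{h,p}=0$ for $h<H$ and $p\in\{1,2\}$. Set $n=0$.
\FOR{$k=1,\dots,K$}
\IF{$n=0$}
\STATE Start a new epoch, and let $\pi^{(k)}$ be uniform.
\ELSE
\STATE Let $t=2^l$ be the largest power of two dividing $n$.
\STATE Obtain $\pi^{(k)}$ by a proximal step from $\pi^{(k-t)}$ on the block $\{k-t,\dots,k-1\}$.
\ENDIF
\STATE Publish and execute $\pi^{(k)}$, receive $r^{(k)}$, and set $n\leftarrow n+1$.
\STATE Draw a public stage $h$ uniformly from $[H-1]$. Keep only the stage-$h$ transition of this episode, and give it a random group label.
\FOR{$p=1,2$}
\STATE Publish a noisy copy of the matrix $X_p$ in~\eqref{eq:X}, and add it to $\widetilde S_{h,p}$.
\STATE If $\tr\widetilde S_{h,p}\ge\beta$, update $G_{h,p}$ by~\eqref{eq:G}, then set $\widetilde S_{h,p}=0$ and $n=0$.
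\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Private design matrices.} For $h<H$, define
\[
\Gamma_{h,p}(x,a)=\min\big\{1,\beta\|\phi(x,a)\|^p_{G_{h,p}^{-1}}\big\},\qquad
\Gamma_h=\max\{\Gamma_{h,1},\Gamma_{h,2}\},
\]
and let $\Gamma_H=0$. The matrix with $p=2$ controls regression errors, and the one
with $p=1$ controls reward errors. For the retained transition, with feature
$\phi$, let
\begin{equation}\label{eq:X}
X_p=\Gamma_{h,p}(x_h,a_h)\,yy^\top,\qquad
y=G_{h,p}^{-1/2}\phi\,/\,\|\phi\|_{G_{h,p}^{-1}}.
\end{equation}
The added noise is symmetric, with independent $\mathcal N(0,\iota^2)$
upper-triangular entries. Writing $(\cdot)_+$ for the positive semidefinite part,
the update is
\begin{equation}\label{eq:G}
G_{h,p}\leftarrow G_{h,p}^{1/2}\big(I+(\widetilde S_{h,p})_+/\beta\big)G_{h,p}^{1/2}.
\end{equation}
Every update ends the epoch, so the bonus $\Gamma$ is constant within an epoch.

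\textbf{Groups.} For $0\le l<L$, $1\le i\le K/2^l$ and
$\mathsf s\in\{\mathsf{rew},\mathsf{val}\}$, a retained transition receives the label
$(l,i,\mathsf s)$ with probability $q_l=2^l/(2KL)$. With the remaining probability it
receives no label. The $i$-th proximal step of length $2^l$, counted over the whole
run, uses the groups $(l,i,\mathsf{rew})$ and $(l,i,\mathsf{val})$, restricted to
earlier epochs. Blocks of equal length are disjoint, so there are enough groups.

\textbf{Proximal step.} Consider a step from $\pi^-$ on a block of length $t=2^l$
with average reward $\bar r$. Let $U_h=3H(H-h+1)$ and
\[
\mathcal W=\{\phi^\top w:\|w\|_2\le\sqrt d,\ 0\le\phi^\top w\le1\text{ on }\cS\times\cA\}.
\]
Fix a sup-norm $(1/K)$-cover $\cF\subseteq\mathcal W$ with $\log|\cF|\le d\iota$. Set
$\hat V_{H+1}=0$ and $\hat f_H=0$, and do the following for $h=H,\dots,1$.
\begin{enumerate}
\item Publish the output $\hat r_h$ of the sanitizer on the block's stage-$h$
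rewards. Its states are the next states of the first (at most) $t$
stage-$(h-1)$ transitions in the $\mathsf{rew}$ group. For $h=1$, use $t$ copies of
$x_1$.
\item If $h<H$, let $(x_j,a_j,x_j')$ be the stage-$h$ transitions in the
$\mathsf{val}$ group. Using the exponential mechanism~\cite{mt07}, publish
$\hat f_h\in\cF$ with
\[
\Pr(\hat f_h=f)\propto
\exp\Big(-\tfrac14\sum_j\big(f(x_j,a_j)-\hat V_{h+1}(x'_j)/U_{h+1}\big)^2\Big).
\]
\item With $\eta=t/\lambda_{l+1}$, define the new policy $\pi^+$ by
\begin{gather*}
\hat Q_h=\hat r_h+\theta_{l+1/2}\Gamma_h+\one\{\Gamma_h<1\}U_{h+1}\hat f_h,\qquad
\hat V_h(x)=\tfrac1\eta\log\sum_a\pi_h^-(a\mid x)e^{\eta\hat Q_h(x,a)},\\
\pi_h^+(a\mid x)=\pi_h^-(a\mid x)\,e^{\eta(\hat Q_h(x,a)-\hat V_h(x))}.
\end{gather*}
\end{enumerate}
By induction, $\hat Q_h$ and $\hat V_h$ always take values in $[0,U_h]$.

\textbf{Subsampling.} Divide the episodes into batches of size
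$B=\lceil3/\epsilon\rceil$, and run Algorithm~\ref{alg} for $\lfloor K/B\rfloor$ rounds.
Each of its policies serves one batch. It then receives the data of one secretly
and uniformly chosen user from that batch.

\begin{theorem}\label{thm:main}
If $\cR$ has a $\kappa$-sanitizer, then the subsampled algorithm is an
$(\epsilon,\delta)$-private publisher. Against every adaptive adversary, with
probability at least $1-\gamma$,
\[
\reg(K)\le\tO\Big(H^3d\sqrt{(\kappa+H^4d+d^3)K/\epsilon}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:cover}
Every reward class has a sanitizer with $\kappa=\tO(H\log N+H^2)$. Hence some
$(\epsilon,\delta)$-private publisher satisfies, with probability at least $1-\gamma$,
\[
\reg(K)\le\tO\Big(H^3d\sqrt{(H\log N+H^4d+d^3)K/\epsilon}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K$ exceed an absolute constant, and let $N\ge K^8$, $4/K\le\epsilon\le1$ and
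$\delta\le K^{-4}$. There is a class of $N$ reward functions, with $d=1$ and
$H=A=2$, such that every $(\epsilon,\delta)$-private publisher has
\[
\E\,\reg(K)\ge\tfrac1{100}\min\big\{K,\sqrt{K\log N/\epsilon}\big\}
\]
for some transition kernel and some reward sequence fixed in advance.
\end{theorem}

A class $\cC\subseteq\{0,1\}^{\mathcal X}$ defines \emph{binary preferences} as follows.
The actions are $0$ and $1$, and the states are $x_1$ together with any finite subset
of $\mathcal X$. For $c\in\cC$, the reward is $r_c(x,a)=\one\{a=c(x)\}$, with
$r_c(x_1,\cdot)=0$.

\begin{theorem}\label{thm:dich}
If $\cC$ has finite Littlestone dimension, then some $(\epsilon,\delta)$-private
publisher has regret $\tO_{\cC}(\mathrm{poly}(d,H)\sqrt{K/\epsilon})$ with probability
$1-\gamma$, uniformly over the state spaces. Otherwise, for all large $K$, all
$\epsilon\le0.1$ and all $\delta\le K^{-3}$, there is a state space on which every such
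publisher has worst-case expected regret at least $K/1024$, with $d=1$ and $H=2$.
\end{theorem}

\section{Proof Sketch}

Appendices~\ref{app:main}--\ref{app:dich} contain the complete proofs. Here we
explain Theorem~\ref{thm:main}.

\textbf{Privacy analysis.} Given the public history, a user's trajectory affects
one design message and at most one estimate. Her rewards affect one block of each
length. Only $\mathcal O(H\log K)$ releases therefore have to be composed.

\textbf{Regret analysis.} To a dyadic block $I$ of length $2^l$, with first policy
$\pi_I$, assign the potential
\[
\Phi(I)=\max_\pi\big\{\text{total reward of $\pi$ on $I$}-\lambda_l\,\mathrm{KL}(\pi\|\pi_I)\big\},
\]
ignoring bonuses for now. At the root this is nearly the reward of the best policy.
At a leaf it is nearly the reward of the learner. We need $\Phi$ to be nearly
subadditive.

The policy $\pi^+$ computed in the middle of a block is an exact proximal step for a
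perturbed reward. If the perturbation of the average reward is $e$, subadditivity
fails by $t(V^{\pi^+}(e)-V^\pi(e))$, where $\pi$ is the maximizer for the whole block
and $t$ is the length of its first half. This difference is large only if $\pi$ is
far from $\pi^+$. In that case the second half has a surplus, because its
temperature is lower by $\beta/L$. Completing the square leaves a loss of order
$Lt^2e^2/\beta$. With $e^2\approx\kappa/t$, each level of the tree loses about
$L\kappa K/\beta$. The regret is then $\tO(\beta+\kappa K/\beta)$.

\begin{remark}[Why one use of each transition is enough]
The argument needs no cancellation between errors, so their bias and the
adversary's knowledge of them do not matter. It needs accuracy $t^{-1/2}$ for a block
of length $t$, which about $t$ fresh samples provide. Summed over all dyadic blocks,
this is $\tO(K)$ samples. Directions with fewer samples are paid for by $\Gamma$.
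\end{remark}

\section{Conclusion}

Linear rewards are not needed to publish private policies in linear MDPs. Up to
logarithms and powers of $d$ and $H$, the worst-case regret over classes with covering
number $N$ is $\min\{K,\sqrt{K\log N/\epsilon}\}$, for oblivious and adaptive
adversaries alike. For binary preferences, the Littlestone dimension separates
square-root regret from linear regret.

\section{Open Problem}

Theorem~\ref{thm:main} bounds the regret for each class by the quality of its best
sanitizer. We have matching lower bounds for the worst class of each size, and in
the exponent of $K$ for classes of infinite Littlestone dimension.

\emph{For every real-valued reward class, is the regret of the best private
publisher determined, up to logarithms, by a one-shot private estimation problem?}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard facts throughout the appendices. First, let $Y_j\in[0,1]$ be
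adapted, with conditional means $m_j$. The conditional expectation of $e^{-Y_j}$ is
at most $e^{-m_j/2}$. So with probability at least $1-e^{-u}$, for all $n$,
\begin{equation}\label{eq:chernoff}
\sum_{j\le n}m_j\le2\sum_{j\le n}Y_j+2u .
\end{equation}
Second, we use zero-concentrated DP (zCDP)~\cite{bs16}. A pure $\epsilon'$-DP
mechanism is $(\epsilon'^2/2)$-zCDP. Gaussian noise of variance $\sigma^2$ at
sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. These parameters add under
adaptive composition, and $\rho$-zCDP implies
$(\rho+2\sqrt{\rho\iota},e^{-\iota})$-DP.

The five lemmas below concern Algorithm~\ref{alg} without subsampling.

Fix an epoch. The \emph{stopped process} ends an episode immediately after it visits
a pair with $\Gamma_h=1$. Let $J^\pi(g)$ be the expected sum of $g$ along the stopped
trajectory, including its last pair. Let $D(\pi\|\pi')=J^\pi(\log(\pi/\pi'))$ be the KL
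divergence between the stopped trajectory laws. The \emph{residual} of a proximal
step is
\[
e_h=\hat r_h-\bar r_h+\one\{\Gamma_h<1\}\big(U_{h+1}\hat f_h-\PP_h\hat V_{h+1}\big).
\]
Our first lemma is deterministic.

\begin{lemma}[Dyadic proximal steps tolerate errors]\label{lem:dyadic}
Suppose that every proximal step in an epoch $\mathcal I$, with block length $t$,
satisfies
\begin{equation}\label{eq:acc}
t\,J^\pi(e^2)\le2\kappa+\beta L^{-2}J^\pi(\Gamma)\qquad\text{for all policies }\pi.
\end{equation}
Then, for every policy $\pi^\star$,
\[
\sum_{k\in\mathcal I}\big(V^{\pi^\star}(r^{(k)})-V^{\pi^{(k)}}(r^{(k)})\big)
\le2\beta H\log A+2H\sum_{k\in\mathcal I}V^{\pi^{(k)}}(\Gamma)
+\frac{9H^4+2HL^2\kappa}{\beta}|\mathcal I|.
\]
\end{lemma}

\begin{proof}
For distributions $P,P'$, write $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and recall
that $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. Young's inequality gives, for any
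function $Y$ and any $c>0$,
\begin{equation}\label{eq:hell}
|\E_PY-\E_{P'}Y|\le c\,\mathrm{KL}(P\|P')+\frac{\E_PY^2+\E_{P'}Y^2}{2c}.
\end{equation}

Number the episodes of the epoch from $0$. A node of level $l\le L$ is a nonempty
intersection $I$ of the epoch with an interval $[i2^l,(i+1)2^l)$. Let $\pi_I$ be its
first policy and $R_I=\sum_{k\in I}r^{(k)}$, and define
\[
\Phi_l(I)=\max_\pi\big\{J^\pi(R_I+\theta_l|I|\Gamma)-\lambda_lD(\pi\|\pi_I)\big\}.
\]
If a node of level $l+1$ has only one child, then $\Phi_{l+1}(I)\le\Phi_l(I)$, since
$\theta_l$ decreases and $\lambda_l$ increases. Otherwise it has children $I_1,I_2$ with
$|I_1|=t=2^l$, and $\pi^+=\pi_{I_2}$ is the proximal step from $\pi^-=\pi_I=\pi_{I_1}$ on
$I_1$. We claim that
\begin{equation}\label{eq:sub}
\Phi_{l+1}(I)\le\Phi_l(I_1)+\Phi_l(I_2)+2HL\kappa t/\beta .
\end{equation}

Let $g=\bar r+\theta_{l+1/2}\Gamma+e$, so that
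$\hat Q_h=g_h+\one\{\Gamma_h<1\}\PP_h\hat V_{h+1}$. Sum the identity
$\log(\pi_h^+/\pi_h^-)=\eta(\hat Q_h-\hat V_h)$ along the stopped trajectory of any $\pi$.
The value terms telescope in expectation, and
\[
\lambda_{l+1}\big(D(\pi\|\pi^-)-D(\pi\|\pi^+)\big)=t\big(J^\pi(g)-\hat V_1(x_1)\big).
\]
Subtracting the same identity for $\pi^+$ gives
\[
tJ^\pi(g)-\lambda_{l+1}D(\pi\|\pi^-)
=tJ^{\pi^+}(g)-\lambda_{l+1}D(\pi^+\|\pi^-)-\lambda_{l+1}D(\pi\|\pi^+).
\]
The objective defining $\Phi_{l+1}(I)$, evaluated at $\pi$, therefore equals
\begin{align*}
&\big[J^{\pi^+}(R_{I_1}+\theta_lt\Gamma)-\lambda_{l+1}D(\pi^+\|\pi^-)\big]
+\big[J^\pi(R_{I_2}+\theta_{l+1}|I_2|\Gamma)-\lambda_lD(\pi\|\pi^+)\big]\\
&\qquad+\Big[tJ^{\pi^+}(e)-tJ^\pi(e)-\frac\beta LD(\pi\|\pi^+)
-\frac{Ht}{2L}\big(J^\pi(\Gamma)+J^{\pi^+}(\Gamma)\big)\Big].
\end{align*}
The first two brackets are at most $\Phi_l(I_1)$ and $\Phi_l(I_2)$. For the third,
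apply~\eqref{eq:hell} with $c=\beta/L$ and $Y=t\sum_he_h$. Since
$Y^2\le Ht^2\sum_he_h^2$,
\[
tJ^{\pi^+}(e)-tJ^\pi(e)-\frac\beta LD(\pi\|\pi^+)
\le\frac{HLt^2}{2\beta}\big(J^\pi(e^2)+J^{\pi^+}(e^2)\big).
\]
By~\eqref{eq:acc}, the third bracket is at most $2HL\kappa t/\beta$. This
proves~\eqref{eq:sub}. Summing over the tree gives
$\Phi_L(\mathcal I)\le\sum_k\Phi_0(\{k\})+2HL^2\kappa|\mathcal I|/\beta$.

At a leaf, the sum of $r^{(k)}+2H\Gamma$ along a trajectory lies in $[0,3H^2]$. So
\eqref{eq:hell} with $c=\beta$ gives
$\Phi_0(\{k\})\le V^{\pi^{(k)}}(r^{(k)}+2H\Gamma)+9H^4/\beta$. At the root, stopping
loses at most $H$ reward per episode and earns the bonus $\theta_L=H$. The first policy
is uniform, so $\Phi_L(\mathcal I)\ge V^{\pi^\star}(R_{\mathcal I})-2\beta H\log A$.
Combining these bounds proves the lemma.
\end{proof}

We next verify~\eqref{eq:acc} and bound the bonuses. Let
\[
\mathcal W'=\{\phi^\top w:\|w\|_2\le2\sqrt d,\ |\phi^\top w|\le1\text{ on }\cS\times\cA\}.
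\]

\begin{lemma}[Design matrices]\label{lem:design}
With probability at least $1-\gamma/8$, the following hold.
\begin{enumerate}
\item[(a)] There are at most $2Hd\iota$ epochs.
\item[(b)] $\sum_kV^{\pi^{(k)}}(\Gamma)\le CH^2d\iota\beta$, where $\Gamma$ is the bonus
of the current epoch.
\item[(c)] In every epoch, for all $h<H$, $p\in\{1,2\}$, $f\in\mathcal W'$ and pairs with
$\Gamma_h(x,a)<1$,
\[
|f(x,a)|^p\le\frac{2\Gamma_h(x,a)}\beta\Big(1+\sum_j|f(x_j,a_j)|^p\Big).
\]
The sum is over all stage-$h$ transitions retained in earlier epochs.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(h,p)$ and drop these indices. By Gaussian concentration and a union bound, we
may assume that the noise accumulated over every interval of episodes has operator
norm and absolute trace at most $\varrho=C\iota^{3/2}\sqrt{Kd}$. Our choice of $\beta$
gives $\beta\ge4d\iota\varrho$.

Let $S\succeq0$ be the noiseless version of $\widetilde S$. Then
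$\widetilde S_+\preceq\widetilde S+\varrho I\preceq S+2\varrho I$. Each update thus satisfies
\[
G\preceq G_{\rm new}\preceq(1+2\varrho/\beta)G+\sum_j\omega_j\phi_j\phi_j^\top,
\qquad0\le\omega_j\le\|\phi_j\|_{G_j^{-1}}^{p-2}.
\]
Here the sum is over the transitions since the previous update, and $G_j$ is the
matrix in force when transition $j$ was collected. During the first $d\iota$ updates it
follows that
\begin{equation}\label{eq:Gupper}
G\preceq2\Big(\frac I{4d}+\sum_j\omega_j\phi_j\phi_j^\top\Big),
\end{equation}
now summing over all transitions incorporated so far. Each summand has norm at most
$\max\{1,\|G\|^{1/2}\}$, so $\|G\|\le16K^2$. Each update at least doubles $\det G$,
since $\tr\widetilde S_+\ge\beta$. The number of updates is therefore at most
$d\log_2(64dK^2)\le d\iota-2$. This proves (a) and shows that~\eqref{eq:Gupper} always
holds.

Between updates, $\tr S\le\beta+\varrho+1\le2\beta$. So the values of $\Gamma$ at all
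retained pairs sum to at most $4Hd\iota\beta$. In episode $k$ this value has
conditional mean $V^{\pi^{(k)}}(\Gamma)/(H-1)$, and~\eqref{eq:chernoff} gives (b).

For (c), write $f=\phi^\top w$ and $f_j=f(x_j,a_j)$. If $p=2$, then~\eqref{eq:Gupper}
gives $\|w\|_G^2\le2+2\sum_jf_j^2$. If $p=1$, then
$\omega_j|f_j|\le\|w\|_{G_j}\le\|w\|_G$, so $\|w\|_G^2\le2+2\|w\|_G\sum_j|f_j|$. In both
cases $\|w\|_G^p\le2+2\sum_j|f_j|^p$. Finally, $|f|\le\|\phi\|_{G^{-1}}\|w\|_G$, and
$\|\phi\|_{G^{-1}}^p\le\Gamma_h/\beta$ whenever $\Gamma_h<1$.
\end{proof}

\begin{lemma}[Coverage of one group]\label{lem:group}
On the event of Lemma~\ref{lem:design}, except with probability $\gamma/8$, every group
of level $l$ has at most $2^l+C\iota$ members. Moreover, under the conditions of
part~(c),
\[
|f(x,a)|^p\le\frac{C\,\Gamma_h(x,a)}{\beta q_l}
\Big(d\iota+\sum_{j\in\text{\rm group}}|f(x_j,a_j)|^p\Big),
\]
where the sum is over the group's stage-$h$ transitions from earlier epochs.
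\end{lemma}

\begin{proof}
The size of a group is binomial with mean at most $2^l/2$, which gives the first claim.
For the second, fix a group, $h$, $p$ and $f$. Each label is independent of the past and
of the transition it labels. By~\eqref{eq:chernoff}, with probability $1-e^{-u}$ and at
all times,
\[
q_l\sum_j|f_j|^p\le2\sum_{j\in\text{group}}|f_j|^p+2u .
\]
Take $u=Cd\iota$ and a union bound over groups, $h$, $p$ and a $(1/K)$-cover of
$\mathcal W'$. Replacing $f$ by a nearby cover element changes each sum by at most $2$.
Now apply Lemma~\ref{lem:design}(c).
\end{proof}

\begin{lemma}[Accuracy]\label{lem:acc}
On the preceding events, except with probability $\gamma/8$, every proximal step
satisfies~\eqref{eq:acc}.
\end{lemma}

\begin{proof}
The next state of a stored transition affects no computation of the learner before its
single use. The rest of that trajectory is discarded, and the adversary sees only the
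transcript. We may therefore draw this state when it is used. Given everything computed
before a call, the next states supplied to the call are independent, with laws
$P_h(\cdot\mid x_j,a_j)$. There are at most $2HK$ calls, and each bound below fails with
probability at most $Ce^{-\iota}$.

Let $Z_h(x)=\max_a(\hat r_h-\bar r_h)^2(x,a)\in[0,1]$. Definition~\ref{def:san} gives
$Z_1(x_1)\le\kappa/t$. For $h<H$ it gives
$\sum_j(\PP_hZ_{h+1})(x_j,a_j)\le\kappa+C\iota$ over the $\mathsf{rew}$ group, since at
most $C\iota$ members were omitted from the call.

Let $f_h^\star=\PP_h\hat V_{h+1}/U_{h+1}\in\mathcal W$, and let
$\Delta(f)=\sum_j(f-f_h^\star)^2(x_j,a_j)$ over the $\mathsf{val}$ group. The excess squared
loss of $f$ over $f_h^\star$ is a sum of independent terms in $[-1,1]$, with mean
$\Delta(f)$ and variance at most $4\Delta(f)$. By Bernstein's inequality, it lies between
$\Delta(f)/2-Cd\iota$ and $2\Delta(f)+Cd\iota$ for all $f\in\cF$. Some $f\in\cF$ has
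$\Delta(f)\le1$, and the exponential mechanism comes within $4(\log|\cF|+\iota)$ of the
smallest loss. Hence $\Delta(\hat f_h)\le Cd\iota$.

Apply Lemma~\ref{lem:group} to $\PP_hZ_{h+1}$ with $p=1$, and to $\hat f_h-f_h^\star$ with
$p=2$. With the expectation taken in the stopped process,
\begin{align*}
J^\pi(e^2)&\le2Z_1(x_1)+2\,\E_\pi\sum_{h<H}\one\{\Gamma_h<1\}
\big(\PP_hZ_{h+1}+9H^4(\hat f_h-f_h^\star)^2\big)(x_h,a_h)\\
&\le\frac{2\kappa}t+\frac{CKL(\kappa+H^4d\iota)}{\beta t}\,J^\pi(\Gamma).
\end{align*}
This implies~\eqref{eq:acc}, because $\beta^2\ge CKL^3(\kappa+H^4d\iota)$.
\end{proof}

\begin{lemma}[Privacy guarantee]\label{lem:priv}
The transcript of Algorithm~\ref{alg} is $(5/4,\delta)$-DP.
\end{lemma}

\begin{proof}
Fix inputs that differ in user $i$. Fix the adversary's seed, the action seeds, and all
stage and group labels. At a common public history, every other user supplies the same
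trajectory and rewards under both inputs. Only three kinds of release can have
different conditional laws.
\begin{itemize}
\item The design message $(X_1,X_2)$ of user $i$ has $\ell_2$ sensitivity at most $2$. It
is $(2/\iota^2)$-zCDP, and hence $(1/2,e^{-\iota})$-DP.
\item Her transition enters at most one call. A regression call is $1/2$-DP, since
$\hat V_{h+1}$ is public and each loss lies in $[0,1]$. A sanitizer call is
$(\epsilon_0,e^{-\iota})$-DP. The call occurs in a later epoch, so it does not also use
her rewards.
\item Her rewards enter at most one block per level, and hence at most $HL$ sanitizer
calls. We have $HL\epsilon_0\le1/4$.
\end{itemize}
Between these releases, the transcript is extended by the same kernel under both
inputs. Basic adaptive composition gives $(5/4,(HL+2)e^{-\iota})$-DP.
\end{proof}

\begin{proof}[Remaining Proof of Theorem~\ref{thm:main}]
Let $M=\lfloor K/B\rfloor$. If $M<2$, the uniform policy already satisfies the claim. The
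last $K-MB$ episodes also use the uniform policy and cost at most $BH$.

For privacy, fix the sampled users in all batches except that of user $i$. The two
transcript laws are $P=B^{-1}P_1+(1-B^{-1})P_0$ and $P'=B^{-1}P_1'+(1-B^{-1})P_0$, where
$P_0$ is the law when $i$ is not sampled. Lemma~\ref{lem:priv} gives
$P_1(\cE)\le e^{5/4}\min\{P_1'(\cE),P_0(\cE)\}+\delta$. Therefore
\[
P(\cE)\le\big(1+(e^{5/4}-1)/B\big)P'(\cE)+\delta\le e^\epsilon P'(\cE)+\delta .
\]

For regret, sum Lemma~\ref{lem:dyadic} over epochs, using Lemmas~\ref{lem:design}
and~\ref{lem:acc} with horizon $M$. With probability at least $1-3\gamma/8$, the regret on
the sampled rewards is $\tO(H^3d\beta)=\tO(H^3d\sqrt{M(\kappa+H^4d+d^3)})$.

It remains to compare the sampled rewards with the batch averages. Let $Y_m$ be the
average reward in batch $m$ minus the sampled reward. The transcript is constant within
a batch, so the $Y_m$ are martingale differences. Azuma's inequality bounds their total
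value under the learner's policies by $\tO(H\sqrt M)$ in absolute value. For a trajectory
$\omega$, let $Y(\omega)$ be the sum of $\sum_mY_m$ along $\omega$. Hoeffding's lemma gives
$\E e^{sY(\omega)}\le e^{s^2H^2M/8}$. Average this over the trajectory law $P_{\rm u}$ of the
uniform policy. By Markov's inequality, with probability $1-e^{-\iota}$,
\[
\log\E_{\omega\sim P_{\rm u}}e^{sY(\omega)}\le s^2H^2M/8+\iota .
\]
Every policy has a trajectory law within KL divergence $H\log A$ of $P_{\rm u}$. The
Donsker--Varadhan inequality then gives
$\max_\pi\sum_mV^\pi(Y_m)\le sH^2M/8+(H\log A+\iota)/s$, which is $\tO(H^{3/2}\sqrt M)$ for
the best $s>0$. Multiplying all terms by $B$ and using $B\sqrt M\le2\sqrt{K/\epsilon}$
completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Let $\cR_0$ be the set of $N$ functions in the definition of $N$. We use the scales
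$\tau_s=2^{-s}$ for $1\le s\le s^\star$, where $s^\star$ is the largest index with
$\tau_s^2\ge100\iota^4/(\epsilon_0^2t)$. If there is no such index, return $\hat r=0$; the
total error is then at most $t\le400\iota^4/\epsilon_0^2$. Let $T$ be the smallest odd
integer above $2\log A+4$. Both $s^\star$ and $T$ are at most $\iota$. Let $\mathcal H_s$ be the
set of averages of $m_s=\lceil2\iota/\tau_s^2\rceil$ elements of $\cR_0$, and put
$\epsilon_1=\epsilon_0/\iota^2$.

\textbf{Construction.} At each scale $s$, run rounds $i=1,\dots,T$.
\begin{enumerate}
\item For each $j$, draw $a_j\sim D_{ij}$, where
$D_{ij}(a)\propto\exp(\sum_{i'<i}\ell_{i'}(z_j,a))$. Set
$y_j=\bar r(z_j,a_j)+\mathrm{Lap}(\tau_s/(2\iota))$.
\item Draw $g_i\in\mathcal H_s$ with probability proportional to
$\exp(-\epsilon_1\mathrm{err}(g)/2)$, where
$\mathrm{err}(g)=\#\{j:|g(z_j,a_j)-y_j|>2\tau_s\}$.
\item Define $\ell_i=\mathrm{Clip}_{[0,1]}(|g_i-\bar r|/\tau_s-3)$.
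\end{enumerate}
Let $g^{(s)}$ be the pointwise median of $g_1,\dots,g_T$. At each pair $(x,a)$, let
$\hat r(x,a)$ be the midpoint of
\[
[0,1]\cap\bigcap_{s\le s'}\big[g^{(s)}(x,a)-4\tau_s,\ g^{(s)}(x,a)+4\tau_s\big],
\]
where $s'\in\{0,\dots,s^\star\}$ is the largest index for which this set is nonempty.

\textbf{Privacy.} Changing one state changes only one triple $(z_j,a_j,y_j)$ in each round,
given the earlier selections. Each selection is thus $\epsilon_1$-DP, and
$s^\star T\epsilon_1\le\epsilon_0$.

Changing one reward moves $\bar r$ by at most $1/t$ in sup norm. Given the earlier draws,
each action $a_j$ and each label $y_j$ is then $2\iota/(t\tau_s)$-DP. There are at most
$2t\iota$ such draws per scale, and everything else is post-processing. The total zCDP
parameter is at most $\sum_s4\iota^3/(t\tau_s^2)\le0.06\,\epsilon_0^2/\iota$, which implies
$(\epsilon_0,e^{-\iota})$-DP.

\textbf{Accuracy at one scale.} Each event used below fails with probability at most
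$e^{-2\iota}$, and there are at most $CK\iota^2$ of them.

The function $\bar r$ is within $K^{-1/2}\le\tau_s/2$ of a mixture of $\cR_0$. Sample $m_s$
functions from this mixture. Since $2ne^{-m_s\tau_s^2/2}<1$, Hoeffding's inequality shows
that some $g\in\mathcal H_s$ is within $\tau_s$ of $\bar r$ at all pairs $(z_j,a_j)$ of the
current round. When all label noises are at most $\tau_s$ in absolute value, this $g$ has
$\mathrm{err}(g)=0$. The exponential mechanism then gives
\[
\mathrm{err}(g_i)\le E_s:=\frac2{\epsilon_1}(m_s\log N+2\iota).
\]
Every $j$ with $\ell_i(z_j,a_j)>0$ is counted in $\mathrm{err}(g_i)$. Let
$b_{ij}=\E_{a\sim D_{ij}}\ell_i(z_j,a)$. Applying~\eqref{eq:chernoff} to the action draws,
with a union bound over $\mathcal H_s$, gives $\sum_jb_{ij}\le3E_s$. So all but $3TE_s$ indices
$j$ have $\sum_ib_{ij}\le1$. For these indices,
\[
\sum_a\exp\Big(\sum_i\ell_i(z_j,a)\Big)\le A\prod_i(1+2b_{ij})\le Ae^2 .
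\]
Hence each action has $\ell_i(z_j,a)=1$ in fewer than $T/2$ rounds, and $z_j$ lies outside
\[
\mathcal B_s=\big\{x:\max_a|g^{(s)}-\bar r|(x,a)>4\tau_s\big\}.
\]
There are at most $N^{Tm_s}$ possible medians. Applying~\eqref{eq:chernoff} to the states,
with a union bound over the medians, gives $\sum_j\nu_j(\mathcal B_s)\le7TE_s$.

\textbf{Combining the scales.} If $x$ lies outside $\mathcal B_1,\dots,\mathcal B_s$, then the
first $s$ intervals contain $\bar r(x,a)$, so $|\hat r-\bar r|(x,a)\le8\tau_s$. This also
holds for $s=0$, with $\tau_0=1$. Considering the first scale that fails, we obtain
\[
\sum_j\E_{\nu_j}\max_a(\hat r-\bar r)^2
\le64t\tau_{s^\star}^2+\sum_s256\tau_s^2\cdot7TE_s
=\tO\Big(\frac1{\epsilon_0^2}+\frac{\log N}{\epsilon_0}\Big).
\]
This is $\tO(H^2+H\log N)$. The regret bound follows from Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

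\textbf{The instance.} Let $\cS=\{x_1\}\cup\{\pm1\}^N$, $\cA=\{\pm1\}$ and $\phi\equiv1$. For
$i\in[N]$, let $r_i(z,a)=(1+az_i)/2$ and $r_i(x_1,\cdot)=0$. Put
\[
\sigma^2=\frac1{16K\epsilon},\qquad\alpha=\min\big\{1,\sigma\sqrt{(\log N)/2}\big\}.
\]
For large $K$, the assumptions give $\alpha\ge8\sigma$ and $N^{-1/4}\le K^{-2}\le\alpha/8$.

Draw $I_1,\dots,I_K$ uniformly from $[N]$ and $g\sim\mathcal N(0,\sigma^2\mathrm{Id}_N)$, all
independently. Set $b=\alpha\sum_j\mathbf e_{I_j}$ and $s=g+b$. Every transition leads to the
state $y\sgn(s+\xi)$, where $y$ is a uniform sign, $\xi$ is a standard Gaussian vector, and
$\sgn$ acts on each coordinate. User $j$ has reward $r_{I_j}$ and second state
$y_j\sgn(s+\xi_j)$. It is enough to bound the regret on average over $s$ and $(I_j)_j$.

\begin{lemma}\label{lem:hide}
Let $w$ be a random vector with $\|w\|_2\le1$ that is independent of $I_j$ given
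$(s,I_{-j})$. Then $\E|w_{I_j}|\le N^{-1/4}$.
\end{lemma}

\begin{proof}
Condition on $I_{-j}$. Let $Q$ be the law of $(s,w)$ when the term $\alpha\mathbf e_{I_j}$ is
omitted from $s$ and $w$ is drawn from the same conditional law. The likelihood ratio
$\Lambda_i$ for adding $\alpha\mathbf e_i$ satisfies
$\E_Q\Lambda_i^2=e^{\alpha^2/\sigma^2}\le\sqrt N$. By Cauchy--Schwarz,
$\E|w_{I_j}|=N^{-1}\E_Q\sum_i\Lambda_i|w_i|\le N^{-1/4}$.
\end{proof}

Fix an episode $k$. Let $f_0(z)$ be the mean action of $\pi^{(k)}_2$ at $z$, and define
\[
f(x)=\tfrac12\big(f_0(\sgn x)-f_0(-\sgn x)\big),\qquad F(s)=\E_\xi f(s+\xi).
\]
The function $f$ is odd, bounded by $1$, and a DP function of the users. The quantity $F(s)$
is the correlation between the learner's action and the hidden sign $y$.

\begin{lemma}\label{lem:trace}
For large $K$, we have $\E F(s)\le1/4$.
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $F_u(x)=\E_\xi f(x+\sqrt{1+(1-u^2)\sigma^2}\,\xi)$, and let
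$v(s)=\int_0^1(\nabla F_u)(us)\,du$. Bessel's inequality for Hermite polynomials of degrees one
and two gives $\|\nabla F_u\|_2\le1$ and $\|\nabla^2F_u\|_{\rm F}\le\sqrt2$. Hence $\|v\|_2\le1$ and
$\|\nabla v\|_{\rm F}\le1$. By the heat equation,
\[
\tfrac{d}{du}F_u(us)=\langle(\nabla F_u)(us),s\rangle-u\sigma^2(\Delta F_u)(us).
\]
Since $F_0(0)=0$, integration gives $F(s)=\langle v,s\rangle-\sigma^2\operatorname{div}v$. Thus
\begin{equation}\label{eq:stein}
F(s)=\langle v,b\rangle+\sigma^2\sum_jY_j+\sigma^2W,
\end{equation}
where $Y_j=\langle v,\xi_j\rangle$ and
$W=\langle v,g/\sigma^2-\sum_j\xi_j\rangle-\operatorname{div}v$. We bound the three terms in turn.

Replace the reward of user $j$ by $r_1$, keeping all states. The resulting $v$ satisfies the
hypothesis of Lemma~\ref{lem:hide}. By privacy, the original $v$ has
$\E|v_{I_j}|\le e^\epsilon N^{-1/4}+\delta$. Hence $\E|\langle v,b\rangle|\le C/K$.

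Next, replace $\xi_j$ by an independent copy in the record of user $j$, but keep the original
$\xi_j$ in the definition of $Y_j$. The resulting statistic is conditionally a centered
Gaussian with variance at most $1$. Let $\bar Y_j$ be $Y_j$ clipped to $[-K,K]$. Applying privacy
to its positive and negative parts gives
\[
\E\bar Y_j\le(e^\epsilon-e^{-\epsilon})/\sqrt{2\pi}+2K\delta\le\epsilon+2K\delta .
\]
The same comparison shows that $\mathcal B=\{\max_j|Y_j|>K\}$ has probability at most
$K(6e^{-K^2/2}+\delta)\le2K^{-3}$.

Finally, condition on all $I_j$, $y_j$ and $s+\xi_j$, and on the learner's randomness. This
fixes $f$. The conditional law of $s$ is Gaussian with some mean $\hat s$ and precision
$\Pi=\sigma^{-2}+K$, and $g/\sigma^2-\sum_j\xi_j=\Pi(s-\hat s)$. Gaussian integration by parts gives
$\E W=0$ and
\[
\E W^2=\Pi\,\E\|v\|_2^2+\E\tr\big((\nabla v)^2\big)\le\Pi+1 .
\]

Use~\eqref{eq:stein} outside $\mathcal B$ and $|F|\le1$ on $\mathcal B$. Since $\sigma\le1$,
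\begin{align*}
\E F(s)&\le\Pr(\mathcal B)+\frac CK+\sigma^2K\big(\epsilon+2K\delta+K\Pr(\mathcal B)\big)
+\sigma^2\sqrt{(\Pi+1)\Pr(\mathcal B)}\\
&\le\frac1{16}+\frac CK.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Remaining Proof of Theorem~\ref{thm:lower}]
Let $m(x)=\E\sgn(x+\zeta)$ for a standard Gaussian scalar $\zeta$. This function is increasing
and $1$-Lipschitz, and $m(\alpha)\ge2\alpha/3$. The best policy earns
\[
\frac K2+\frac12\E_z\Big|\sum_kz_{I_k}\Big|\ge\frac K2+\frac12\sum_km(s_{I_k}),
\]
because $|\sum_kz_{I_k}|\ge y\sum_kz_{I_k}$. In episode $k$, the learner earns
$\frac12+\frac12(m(s_{I_k})F(s)+w_{I_k})$, where
$w_i=\operatorname{Cov}_\xi(f(s+\xi),\sgn(s_i+\xi_i))$. Bessel's inequality gives $\|w\|_2\le1$.
The policy $\pi^{(k)}$ is chosen before the record of user $k$ is seen, so
Lemma~\ref{lem:hide} gives $\E|w_{I_k}|\le N^{-1/4}$. Also $m(s_{I_k})\ge m(\alpha)-|g_{I_k}|$ and
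$0\le1-F(s)\le2$. By Lemma~\ref{lem:trace},
\[
\E\,\reg(K)\ge\frac K2\Big(\frac{2\alpha}3\cdot\frac34-2\sigma-N^{-1/4}\Big)
\ge\frac{K\alpha}{16}\ge\frac1{100}\min\Big\{K,\sqrt{\frac{K\log N}\epsilon}\Big\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

\textbf{Finite dimension.} We use Theorem~4.2 of~\cite{lwy25}, which sharpens a result
of~\cite{ggkm21}. Consider a class of Boolean queries with Littlestone dimension $D$ and dual
Littlestone dimension $D^\star$. There is an $(\epsilon_0,\delta_0)$-DP algorithm that estimates
the empirical mean of every query within $\alpha$ from
$\tO(D^6\sqrt{D^\star}/(\epsilon_0\alpha^2))$ records. The parameter $\delta_0$ and the failure
probability enter only the logarithmic factors. Moreover, $D$ is finite exactly when $D^\star$ is
(see~\cite{lwy25}).

Apply this with records $c\in\cC$ and queries $c\mapsto c(x)$. Choose $\alpha$ so that the required
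sample size lies between $t$ and $2t$. Pad the input with copies of a fixed record, and subtract
their known contribution. This estimates $\bar r$ with uniform error
$\tO_\cC((\epsilon_0t)^{-1/2})$; for smaller $t$ that bound is trivial. So there is a sanitizer
with $\kappa=\tO_\cC(H)$, and Theorem~\ref{thm:main} applies.

\textbf{Infinite dimension.} We use two results of~\cite{almm19}. First, for every $n$, the class
$\cC$ contains the thresholds on some $n$ ordered points. Second, consider a possibly improper
learner for these thresholds that uses $m$ examples and has error at most $1/16$ with probability
$15/16$. If it is $(0.1,c/(m^2\log m))$-DP for a small absolute constant $c$, then
$m=\Omega(\log^*n)$.

Take $d=1$ and $H=2$, with the second state drawn from an unknown distribution $\mu$ on the $n$
points. Suppose a private publisher always has expected regret below $K/1024$. We construct a
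threshold learner with $m=2048K$ examples, labeled by a target $c^\star$.

Give each user $2048$ examples. One supplies her second state. The others determine the
consistent threshold $c_k$ with the fewest positive points, whose expected error is at most
$1/2048$. On inconsistent data, use a fixed threshold. Her reward is $r_{c_k}$. Run the publisher,
choose $k$ uniformly, and output the more likely action of $\pi_2^{(k)}$ at each point. Each
example enters one record, so this learner is $(\epsilon,\delta)$-DP.

Let $\mathrm{err}(\pi)$ be the probability under $\mu$ that $\pi$ disagrees with $c^\star$. Comparing
with the policy that plays $c^\star$ gives
\[
\frac1K\sum_k\E\,\mathrm{err}(\pi_2^{(k)})\le\frac{\E\,\reg(K)}K+\frac2{2048}\le\frac1{512}.
\]
Rounding at most doubles the error. By Markov's inequality, the output has error at most $1/16$
with probability $15/16$. For large $K$ we have $\delta\le c/(m^2\log m)$, so $K=\Omega(\log^*n)$.
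This fails once $n$ is large enough.\qed

\end{document}
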